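# Worst-Case Rates of Stochastic Optimization Methods Are Uncomputable, Even for Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Seiler and Rantzer wrote SAG, SAGA, Finito and SDCA as instances of one jump system, and proposed to automate convergence proofs for such systems with linear matrix inequalities (LMIs). We show that no automated analysis of their model can be complete, even for sums of three strongly convex quadratics. From any Turing machine we compute a method that has rational coefficients, evaluates one uniformly sampled gradient per iteration, and treats all components alike. If the machine runs forever, the method converges in mean square on every least-squares problem at an explicit linear rate. If the machine halts, the method diverges exponentially with probability one on some least-squares problem. Consequently, no algorithm computes worst-case rates to prescribed accuracy, and every sound system of certificates misses a linearly convergent method. The obstruction comes from random sampling: under any periodic order, the worst-case rate is a computable algebraic number. The proof relates the second moment of a stochastic method to the value of a nonlocal game and then applies the theorem MIP\* = RE.

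## 1. Introduction

A growing share of convergence proofs in optimization is found by computer. This paper asks whether that process can be made complete for stochastic methods. We consider

$$\operatorname*{minimize}_{x\in\mathbb R^p}\quad g(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where each $f_i$ is $L$-smooth and $m$-strongly convex. SAG (Schmidt et al., 2017), SAGA (Defazio et al., 2014a), Finito (Defazio et al., 2014b) and SDCA (Shalev-Shwartz, 2016) solve (1) at a linear rate with one component gradient per iteration.

Drori and Teboulle (2014) and Lessard et al. (2016) showed how semidefinite programs certify the performance of deterministic methods. Hu, Seiler and Rantzer (2017) carried this idea to the four methods above through a common jump system model. Their LMI succeeds for SAGA, Finito and SDCA. It does not recover the known rate of SAG, and they suggested adding stronger inequalities. Later work supplied further certificates for stochastic methods (Hu et al., 2018; Taylor and Bach, 2019; Rubbens et al., 2025). For deterministic methods, there are exact tests for Lyapunov functions of a prescribed quadratic form (Taylor et al., 2018; Upadhyaya et al., 2023).

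One may therefore hope that rich enough certificates determine the rate of every method in the model. Least squares looks like the easiest case, since the dynamics are linear and the mean-square rate on a given problem is an eigenvalue. We prove that the hope fails already there.

1. We reduce the halting problem to distinguishing linear convergence on all least-squares problems from almost sure exponential divergence on one of them. The reduction stays inside the model of Hu et al. (2017), for any fixed $n\ge3$ and any fixed rational $0<m<L$.
2. We deduce that no algorithm approximates worst-case rates to prescribed accuracy. No hierarchy of LMIs or sums of squares certifies all linearly convergent methods, and neither does any other sound, mechanically checkable proof system.
3. We locate the source of the difficulty. The worst-case rate becomes computable if the sampling order is periodic or if the dimension is bounded. Under random sampling, the dimension of the smallest counterexample has no computable bound.

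Undecidability is known for products of given matrices: their boundedness is undecidable (Blondel and Tsitsiklis, 2000), and their Lyapunov exponent cannot be approximated in general (Tsitsiklis and Blondel, 1997). Those results do not apply to the mean-square rate, which is easy to compute for given matrices. Here the difficulty is the supremum over problems.

Our one deep ingredient is MIP\* = RE (Ji et al., 2020). Its reformulation as a positivity problem for noncommutative polynomials is known; see Mehta et al. (2023), who also prove related undecidability results. Lemma 5 below is a tailored version of that reformulation. The new step is to make such a polynomial govern the stability of a stochastic optimization method.

Section 2 collects the background, and Section 3 introduces the methods used in the reduction. The results are stated in Section 4, with the main proofs in Section 5. Section 6 lists remaining questions.

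## 2. Preliminaries

### 2.1 Notation and Background

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. A *contraction* is a matrix of norm at most one.

Fix $n\ge3$ and rational numbers $0<m<L$. A *least-squares problem* is an instance of (1), in any finite dimension $p$, in which each $f_i$ is quadratic with Hessian $mI\preceq H_i\preceq LI$. Thus each component is the squared loss on a block of data. After dividing the objective by $(L-m)/2$, we may write

$$H_i=cI+T_i,\qquad c=\frac{L+m}{L-m}>1,$$

where $T=(T_1,\dots,T_n)$ is an arbitrary tuple of real symmetric contractions. We set

$$\bar T=\frac1n\sum_iT_i,\qquad \Phi(X)=\frac1n\sum_iT_iXT_i.$$

All polynomials have rational coefficients and noncommuting variables $t_1,\dots,t_n$. The polynomial $U^*$ is obtained by reversing each monomial of $U$, so that $U^*(T)=U(T)^T$. A polynomial is *symmetric* if it is invariant under permutations of the variables.

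### 2.2 Stochastic Methods as Jump Systems

A *method* consists of rational matrices $A_i\in\mathbb Q^{n_\xi\times n_\xi}$, $B_i\in\mathbb Q^{n_\xi\times1}$ and $C\in\mathbb Q^{1\times n_\xi}$. It performs the iteration

$$\xi^{k+1}=(A_{i_k}\otimes I_p)\xi^k+(B_{i_k}\otimes I_p)\nabla f_{i_k}(v^k),\qquad v^k=(C\otimes I_p)\xi^k,\tag{2}$$

where $i_0,i_1,\dots$ are independent and uniform on $\{1,\dots,n\}$. For every problem, there must be a state $\xi^*$ that is fixed by all $n$ updates and whose query point is the minimizer $x^*$. This is the model of Hu et al. (2017, Section 3), restricted so that only the sampled gradient is used. A method is *symmetric* if relabeling the components only permutes the blocks of its state.

On a least-squares problem, the error $\xi^k-\xi^*$ is multiplied at step $k$ by $\mathcal A_{i_k}$, where $\mathcal A_i=A_i\otimes I_p+(B_iC)\otimes H_i$. Its second moment evolves under the map

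$$\mathcal L(\Sigma)=\frac1n\sum_i\mathcal A_i\Sigma\mathcal A_i^T$$

on symmetric matrices. The mean-square rate $\rho$ is the square root of the spectral radius of $\mathcal L$ (Costa et al., 2005). The *worst-case rate* $\rho_*$ is the supremum of $\rho$ over all least-squares problems.

### 2.3 Nonlocal Games

A *game* has two disjoint finite sets of questions and a rational distribution $\pi$ on pairs $(\omega,\omega')$, one from each set. Answers are encoded as vectors in $\{\pm1\}^r$, and each question pair has a set of winning answer pairs. We abbreviate

$$\sum_{\rm win}:=\sum_{\omega,\omega'}\pi(\omega,\omega')\sum_{(a,a')\text{ winning for }(\omega,\omega')}.$$

A *strategy* consists of a unit vector $\varphi\in\mathbb C^d\otimes\mathbb C^d$, for some finite $d$, and orthogonal projections $\Pi^\omega_a$ with $\sum_a\Pi_a^\omega=I$ for each question. Its value is $\sum_{\rm win}\langle\varphi,(\Pi_a^\omega\otimes\Pi_{a'}^{\omega'})\varphi\rangle$. It is *consistent* if $(\Pi\otimes I)\varphi=(I\otimes\Pi)\varphi$ for each of its projections $\Pi$.

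**Theorem 1 (Ji et al., 2020, Section 12.2).** *From a Turing machine $\mathfrak M$ one can compute a game with the following properties. If $\mathfrak M$ halts on the empty input, some consistent strategy has value $1$. Otherwise, every strategy has value at most $1/2$.*

We need two standard consequences; compare Paulsen et al. (2016). First, if $\mathfrak M$ halts, there are real orthogonal projections with $\sum_a\Pi_a^\omega=I$ and

$$\sum_{\rm win}\Pi_a^\omega\Pi_{a'}^{\omega'}=I.\tag{3}$$

Indeed, consistency makes each projection commute with the reduced density matrix of $\varphi$, so we may restrict to its support. For a losing pair with $\pi(\omega,\omega')>0$, we have $(\Pi_a^\omega\Pi_{a'}^{\omega'}\otimes I)\varphi=(\Pi_a^\omega\otimes\Pi_{a'}^{\omega'})\varphi=0$. The product therefore vanishes on that support, which gives (3). Finally, we regard the complex space as a real one.

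Second, suppose $\mathfrak M$ does not halt. For all real $E_a^\omega\succeq0$ with $\sum_aE_a^\omega\preceq I$, and all real symmetric $Y$,

$$\sum_{\rm win}\operatorname{tr}\big(YE_a^\omega YE_{a'}^{\omega'}\big)\le\tfrac12\|Y\|_F^2.\tag{4}$$

To see this, take $\varphi$ proportional to $\operatorname{vec}Y$. Enlarge one $E_a^\omega$ for each question so that the sums equal $I$, which can only increase the left side. Then apply Naimark's dilation to obtain projections.

## 3. A Family of Jump Systems Indexed by Polynomials

Let $q$ be a symmetric homogeneous polynomial of degree $D\ge2$. Define weights $\beta$ by

$$q=n^{-D}\sum_{j_1,\dots,j_D}\beta(j_1,\dots,j_D)\,t_{j_D}\cdots t_{j_1},$$

and put $\beta_k=\beta(i_{k+1-D},\dots,i_k)$. Then

$$\mathbb E\big[\beta_kT_{i_k}\cdots T_{i_{k+1-D}}\big]=q(T),\qquad\mathbb E\beta_k=q(1,\dots,1).\tag{5}$$

For rational $\varepsilon,\eta\in(0,1)$, consider the iteration

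$$\begin{aligned}
v^k&=s^k+\frac1{cn}\sum_{j=1}^ny_j^k,\\
G^k&=\nabla f_{i_k}(v^k)-cv^k+y_{i_k}^k,\\
y_j^{k+1}&=y_j^k-\eta\,\mathbf 1[i_k=j]\,G^k,\\
s^{k+1}&=G^k+\varepsilon\beta_k\,s^{k+1-D}.
\end{aligned}\tag{6}$$

Without $s$, this is SDCA without duality for the components $f_i-\frac c2\|\cdot\|^2$ and the regularizer $\frac c2\|\cdot\|^2$. The vector $s$ shifts the query point. It carries one delayed momentum term, whose weight depends on which of the last $D$ indices coincide.

To put (6) in the form (2), introduce a register $z_\sigma$ for each index word $\sigma$ of length less than $D$. Let $z_\emptyset=s$ and

$$z_{\sigma j}^{k+1}=\mathbf 1[i_k=j]\,z_\sigma^k.$$

We implement the momentum term as $\varepsilon\sum_{|\sigma|=D-1}\beta(\sigma,i_k)z_\sigma^k$. For any initial state, this agrees with (6) when $k\ge D-1$. If the registers start at zero, it agrees for all $k$, with the convention $s^k=0$ for $k<0$.

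The resulting method is symmetric. Its equilibrium is $z_\sigma^*=0$ and $y_j^*=cx^*-\nabla f_j(x^*)$. Write $d_j^k=y_j^k-y_j^*$ for the table errors and $\bar d^k$ for their average. On a least-squares problem,

$$s^{k+1}=T_{i_k}s^k+u^k+\varepsilon\beta_ks^{k+1-D},\qquad u^k=T_{i_k}\bar d^k/c+d_{i_k}^k,\tag{7}$$

$$d_j^{k+1}=d_j^k-\eta\,\mathbf 1[i_k=j]\,G^k,\qquad G^k=T_{i_k}s^k+u^k.\tag{8}$$

## 4. Limits of Automated Analysis

### 4.1 A Reduction from the Halting Problem

**Theorem 2.** *Fix $n\ge3$ and rational $0<m<L$. From a Turing machine $\mathfrak M$ one can compute a symmetric method of the form (2) and a rational $\delta\in(0,1)$ such that the following hold.*

1. *If $\mathfrak M$ does not halt, then for every least-squares problem, every initial state and every $k\ge0$,*

$$\mathbb E\|\xi^k-\xi^*\|^2\le\frac{\sqrt{n_\xi p}}{\delta}\,(1-\delta)^k\,\|\xi^0-\xi^*\|^2.\tag{9}$$

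2. *If $\mathfrak M$ halts, there is a least-squares problem on which the method, started at $\xi^0=0$, satisfies*

$$(1+\delta)^{-k}\|\xi^k-\xi^*\|^2\to\infty\quad\text{almost surely}.$$

*Proof.* The full argument occupies Section 5, and its idea is as follows. When $\varepsilon=\eta=0$ and the table is exact, the second moment $X$ of $s$ evolves under $\Phi$. This map shrinks the Frobenius norm of $X$ unless $X$ nearly commutes with every $T_i$. By (5), momentum changes the growth factor by about $2\varepsilon\langle X,q(T)X\rangle/\|X\|_F^2$.

For nearly commuting $X$, this expression can be made to measure the value of a game strategy, with $\operatorname{vec}X$ as the shared state. We choose $q$ so that the expression can be positive only when $\mathfrak M$ halts. We then choose $\varepsilon$ and $\eta$ from estimates that do not involve the dimension. ∎

### 4.2 Rates That Can Be Computed

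For a given method, let $\gamma_k$ be the supremum of $\mathbb E\|\xi^k-\xi^*\|^2$ over all least-squares problems and all initial errors of norm one.

**Proposition 3.** *For every method, the following quantities are computable real algebraic numbers:*

1. *the worst-case rate over least-squares problems of a given dimension $p$;*
2. *the worst-case rate over all dimensions when the indices follow a given periodic sequence;*
3. *the number $\gamma_k$, for a given $k$.*

*Proof.* In a fixed dimension, each quantity is the supremum of a bounded semialgebraic set defined over $\mathbb Q$. Quantifier elimination computes it (Tarski, 1951). It remains to bound the dimension in Statements 2 and 3, which we do by a standard compression argument.

Compressing the $H_i$ to a subspace of $\mathbb R^p$ preserves their spectral bounds. If all blocks of $\zeta$ and $\mathcal A_i\zeta$ lie in the subspace, then the compressed problem also maps $\zeta$ to $\mathcal A_i\zeta$.

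For a sequence of period $\tau$, the rate is $|\lambda|^{1/\tau}$, where $\lambda$ is a dominant eigenvalue of the product over one period. Follow an eigenvector through one period. The real and imaginary parts of its blocks span a subspace of dimension at most $2\tau n_\xi$, and compression to this subspace preserves $\lambda$. For $\gamma_k$, use the span of all blocks of the errors reachable within $k$ steps. Its dimension is at most $n_\xi(1+n+\dots+n^k)$. ∎

### 4.3 Consequences for Convergence Certificates

**Corollary 4.** *Fix $n\ge3$ and rational $0<m<L$. The following statements hold even for symmetric methods.*

1. *No algorithm takes a method and a positive rational tolerance and returns $\rho_*$ within that tolerance. Deciding whether $\rho_*>1$ is equivalent to the halting problem.*
2. *Let $\mathcal C$ be a recursively enumerable set of methods, each of which converges in probability on every least-squares problem from every initial state. Then $\mathcal C$ misses a method from Theorem 2 that satisfies (9).*
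3. *Among methods with $\rho_*>1$, the smallest dimension of a problem with $\rho>1$ has no computable upper bound.*
4. *Some method satisfies (9) although $\gamma_k\ge1$ for every $k$.*

*Proof.* In Theorem 2, we have $\rho_*^2\le1-\delta$ if $\mathfrak M$ does not halt. If it halts, Fatou's lemma gives $\rho_*^2\ge1+\delta$. Conversely, Proposition 3 lets us detect $\rho_*>1$ by searching over $p$. This proves Statement 1. A computable bound on the dimension would end that search, which proves Statement 3.

If Statement 2 failed, a machine would run forever exactly when its method belongs to $\mathcal C$. The non-halting machines would then be recursively enumerable, which is false.

Finally, independence gives $\gamma_{k+l}\le\gamma_k\gamma_l$, so $\gamma_k<1$ for a single $k$ implies convergence. By Proposition 3, the methods from Theorem 2 with this property form a recursively enumerable set. Statement 4 now follows from Statement 2. ∎

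### 4.4 Further Discussion

Statement 2 covers every computable hierarchy of sound LMI conditions, because feasibility of a rational LMI is decidable. It also covers proofs in ZFC, provided ZFC proves no false convergence claims.

The LMI of Hu et al. (2017) yields bounds whose constants do not depend on $p$. Statement 4 shows that this feature has a cost. A method can have an iteration complexity that grows only like $\log p$, as in (9), and still admit no dimension-free guarantee.

The methods in Theorem 2 have very large memory and very small $\delta$, and are not meant for use. The theorem limits general-purpose analysis. It does not prevent a sharp analysis of any particular familiar method.

## 5. Main Technical Proofs

We first construct the polynomial $q$, which contains an integer parameter $M$. We then fix

$$M,\quad\varepsilon,\quad R,\quad W,\quad\eta$$

in this order, and set $\delta=\eta^2$. The numbers $R$ and $W$ occur only in the analysis.

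The letter $K$ and the constants in $O(\cdot)$ denote *effective constants*, which may change from line to line. They are computable from $\mathfrak M$, $n$, $c$ and the parameters already fixed. They do not depend on $p$, the problem, the initial state or later parameters. Each parameter must satisfy finitely many effective conditions. We impose the conditions of both Sections 5.2 and 5.3, so the construction does not need to know whether $\mathfrak M$ halts.

### 5.1 Encoding a Game in a Polynomial

**Lemma 5.** *From $\mathfrak M$ one can compute a symmetric homogeneous polynomial $q^\circ$, of degree $D\ge8$ divisible by four, such that for every integer $M\ge0$ the polynomial*

$$q=q^\circ+M\Big(\frac1n\sum_it_i^D-\frac1{n(n-1)}\sum_{i\ne j}t_i^{D/2}t_j^{D/2}\Big)\tag{10}$$

*has the following properties.*

1. *$q(1,\dots,1)=-1$.*
2. *If $\mathfrak M$ halts, then $q(T)=I$ for some tuple $T$ of symmetric orthogonal matrices.*
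3. *If $\mathfrak M$ does not halt, then for every tuple $T$ of symmetric contractions and every symmetric $X$ with $\|X\|_F=1$,*

$$\langle X,q(T)X\rangle\le-1+K\Delta,\qquad\Delta:=\sqrt{1-\langle X,\Phi(X)\rangle}.$$

*Proof.* We address many matrices through the conjugates of one block-diagonal matrix by a shift. This device goes back to the embedding theorem of Neumann and Neumann (1959).

**Construction.** Take the game of Theorem 1. Number the pairs $(\omega,\nu)$, consisting of a question and an answer position, by $\iota(\omega,\nu)\in\{1,\dots,\ell\}$. Put $h=8\ell+8$ and $S=t_2t_1$. Negative powers of $S$ denote powers of $S^*$. Define

$$Z_j=S^{-j}t_3S^j,\qquad O_j=Z_jZ_{j+h},\qquad F=\prod_{j=-1}^1\frac{1-O_j}2,$$

$$P_a^\omega=\prod_{\nu=1}^r\frac{1+a_\nu O_{4\iota(\omega,\nu)}}2,\qquad E_a^\omega=(P_a^\omega)^*P_a^\omega.$$

With $U_b=FS^b$, let

$$\psi(t_1,t_2,t_3)=\sum_{b=0}^{h-1}\Big[\sum_{\rm win}(U_b^*E_a^\omega U_b)(U_b^*E_{a'}^{\omega'}U_b)-\frac12(U_b^*U_b)^2\Big],\tag{11}$$

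$$q_1=-1+2\sum_{i,j,l\text{ distinct}}\psi(t_i,t_j,t_l).$$

The polynomial $q_1$ is symmetric, and all its monomials have even degree. Choose a multiple of four $D\ge\max\{8,\deg q_1\}$. To obtain $q^\circ$, multiply each monomial on the right by the power of $\frac1n\sum_it_i^2$ that raises its degree to $D$. Then $q(T)=q_1(T)$ whenever all $T_i^2=I$. At $T=(1,\dots,1)$ we have $F=0$, which proves Statement 1.

**Proof of Statement 2.** Take projections satisfying (3), and define the symmetric orthogonal matrices $J_{\iota(\omega,\nu)}=\sum_aa_\nu\Pi_a^\omega$. For $e\in\mathbb Z/2h\mathbb Z$, set

$$\Lambda_e=\begin{cases}-I,&e\in\{-1,0,1\},\\J_j,&e=\pm4j,\ 1\le j\le\ell,\\I,&\text{otherwise}.\end{cases}$$

Work on the direct sum of $2h$ copies of the space, indexed by $e$. Let $T_1$ send block $e$ to block $-e$, and let $T_2$ send it to block $1-e$. Let $T_3=\operatorname{diag}(\Lambda_e)$, and let $T_i=I$ for $i>3$.

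Then $S$ shifts the blocks by one, and $O_j$ acts on block $e$ as $\Lambda_{e+j}\Lambda_{e+j+h}$. The sequence $\Lambda_e\Lambda_{e+h}$ has period $h$ and equals $\Lambda_e$ for $|e|\le h/2$. Any three consecutive entries include $I$, unless they are centered at $0$ or $h$. Hence $F$ is the projection onto these two blocks.

On these blocks, $O_{4j}=J_j$ and therefore $P_a^\omega=\Pi_a^\omega$. By (3), the $b$-th bracket in (11) equals $\frac12S^{-b}FS^b$. Summing over $b$ gives $\psi(T_1,T_2,T_3)=\frac12I$. Exchanging $T_1$ and $T_2$ reverses the shift. Since $\Lambda_{-e}=\Lambda_e$, we also have $\psi(T_2,T_1,T_3)=\frac12I$.

All other triples contribute zero. If the third matrix is $T_l$ with $l>3$, then every $O_j=I$, so $F=0$. In the remaining cases, the first two matrices are not the pair $T_1,T_2$. We have

$$(T_1T_3)^2=I,\qquad(T_2T_3)^2=\operatorname{diag}(\Lambda_{1-e}\Lambda_e).$$

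The last matrix is an involution, because $\Lambda_e=\pm I$ for odd $e$. Thus $S^4=I$ in every remaining case. As four divides $h$, we get $O_j=Z_j^2=I$, and again $F=0$. It follows that $q(T)=-I+2I=I$.

**Proof of Statement 3.** Let $\delta_i=1-\langle T_iX,XT_i\rangle$. Since $\langle T_iX,XT_i\rangle\le\|T_iX\|_F^2\le1$, we have $0\le\delta_i\le n\Delta^2$ and

$$\|T_iX-XT_i\|_F^2\le2\delta_i,\qquad\|(I-T_i^2)X\|_F^2\le\langle X,(I-T_i^2)X\rangle\le\delta_i.$$

By the second bound, $\langle X,q(T)X\rangle=\langle X,q_1(T)X\rangle+O(\Delta)$. By the first, $X$ commutes with each polynomial in the construction up to a Frobenius error $O(\Delta)$.

Evaluate one bracket of (11) at any triple of the $T_i$, and put $Y=U_bXU_b^T$. Moving $X$ past one factor shows that the bracket contributes

$$\sum_{\rm win}\operatorname{tr}\big(YE_a^\omega YE_{a'}^{\omega'}\big)-\frac12\|Y\|_F^2+O(\Delta)$$

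to $\langle X,\psi X\rangle$. Every $O_j$ is a contraction, so

$$\sum_{\pm}\tfrac14(I\pm O_j)^T(I\pm O_j)=\tfrac12(I+O_j^TO_j)\preceq I.$$

Summing over the answer bits one at a time gives $\sum_aE_a^\omega\preceq I$. By (4), each bracket contributes at most $K\Delta$. ∎

### 5.2 Convergence When the Machine Does Not Halt (Theorem 2, Statement 1)

For a random vector $a$, define $[\![a]\!]=\|\mathbb Eaa^T\|_F^{1/2}$. This is the Schatten 4-norm of the operator $x\mapsto x^Ta$ with values in $L^2$. It therefore satisfies the triangle inequality and

$$\|\mathbb Eab^T\|_F\le[\![a]\!]\,[\![b]\!].\tag{12}$$

Multiplication by an indicator or by a deterministic contraction does not increase it. Hence $[\![Ua]\!]\le n^D\max\|U\|\,[\![a]\!]$ whenever the matrix $U$ depends on at most $D$ sampled indices. In this subsection, $O(\cdot)$ refers to $[\![\cdot]\!]$ for random vectors and to $\|\cdot\|_F$ for matrices.

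**Lemma 6.** *Suppose $\mathfrak M$ does not halt. For effectively small $\varepsilon$, and then $\eta$, there is no pair $(\lambda,\Sigma)$ with*

$$\lambda\ge1-\eta^2,\qquad\Sigma\succeq0,\qquad\|\Sigma\|_F=1,\qquad\|\mathcal L(\Sigma)-\lambda\Sigma\|_F\le\eta^2.$$

*Proof.* Suppose such a pair exists, and take $\eta\le\varepsilon^2\le\frac12$. Then $\frac12\le\lambda\le K$. Start the method with a random error that has second moment $\Sigma$ and is independent of the indices. For $k\le3D$, we have $\mathcal L^k(\Sigma)=\lambda^k\Sigma+O(\eta^2)$. For $a,b\in\{s,d_1,\dots,d_n,\bar d\}$, write $\Sigma_{a,b}=\mathbb E\,a^0(b^0)^T$. Then

$$\mathbb E\,a^k(b^k)^T=\lambda^k\Sigma_{a,b}+O(\eta^2),\qquad[\![a^k]\!]\le K([\![a^0]\!]+\eta)=O(1).\tag{13}$$

**Step 1: the table error cannot be small.** We claim that

$$\max_j[\![d_j^0]\!]\ge\varepsilon^2.\tag{14}$$

Suppose not. Every block of $\xi^D-\xi^*$ is a table error or an indicator times some $s^k$ with $k\le D$. Thus (13) gives $1\le K([\![s^0]\!]+\varepsilon^2)$. For small $\varepsilon$, the matrix $X=\Sigma_{s,s}$ therefore has $\|X\|_F\ge1/K$.

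Also $u^k=O(\varepsilon^2)$. At $k=2D$, recursion (7) gives

$$s^{k+1}=T_{i_k}s^k+\varepsilon\beta_ks^{k+1-D}+O(\varepsilon^2),$$

$$T_{i_k}s^k=T_{i_k}\cdots T_{i_{k+1-D}}s^{k+1-D}+O(\varepsilon).$$

The vector $s^{k+1-D}$ is independent of the $D$ displayed indices. Taking second moments and using (5), (12) and (13), we obtain

$$\lambda X=\Phi(X)+\varepsilon\lambda^{1-D}\big(q(T)X+Xq(T)^T\big)+O(\varepsilon^2).$$

Take the inner product with $X/\|X\|_F^2$, and apply Lemma 5 to $X/\|X\|_F$. This yields

$$\lambda\le1-\Delta^2+2\varepsilon\lambda^{1-D}(-1+K\Delta)+O(\varepsilon^2)\le1-\frac\varepsilon K+O(\varepsilon^2),$$

where the last step maximizes over $\Delta$. For small $\varepsilon$, this contradicts $\lambda\ge1-\varepsilon^4$ and proves (14).

From now on $\varepsilon$ is fixed, and constants may depend on it. By (8), $d_j^1=d_j^0+O(\eta)$. Together with (13) and (14), this gives $\lambda=1+O(\eta)$.

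**Step 2: the response of $s$ to the table.** Let $z\in\{d_1,\dots,d_n,\bar d\}$. Averaging (8) over the current index gives

$$\mathbb E\,G^0(z^0)^T=\bar T\Sigma_{s,z}+(I+\bar T/c)\Sigma_{\bar d,z}.$$

Multiply the identity $s^D=G^{D-1}+\varepsilon\beta_{D-1}s^0$ by $(z^0)^T$ and take expectations. The weight $\beta_{D-1}$ is independent of the initial state and has mean $-1$. Moreover, $z^k=z^0+O(\eta)$ and $\lambda^k=1+O(\eta)$ for $k\le D$. With $\theta=1+\varepsilon$, (13) therefore gives

$$\theta\Sigma_{s,z}=\bar T\Sigma_{s,z}+(I+\bar T/c)\Sigma_{\bar d,z}+O(\eta).$$

Since $\|(\theta I-\bar T)^{-1}\|\le1/\varepsilon$, we conclude that

$$\Sigma_{s,z}=\theta^{-1}\Gamma\Sigma_{\bar d,z}+O(\eta),\qquad\mathbb E\,G^0(z^0)^T=\Gamma\Sigma_{\bar d,z}+O(\eta),\tag{15}$$

where $\Gamma=\theta(\theta I-\bar T)^{-1}(I+\bar T/c)$. This matrix is symmetric and satisfies $\frac12(1-1/c)I\preceq\Gamma\preceq KI$.

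**Step 3: the table error must be small.** Let $Y=\Sigma_{\bar d,\bar d}$. From $\bar d^1=\bar d^0-\frac\eta nG^0$ and (15),

$$\lambda Y=Y-\frac\eta n(\Gamma Y+Y\Gamma)+O(\eta^2).$$

Take the inner product with $Y$ and use $\lambda\ge1-\eta^2$. This gives $\|Y\|_F=O(\eta)$. By (12) and (15), both $\Sigma_{\bar d,d_j}$ and $\Sigma_{s,d_j}$ are then $O(\sqrt\eta)$. Taking second moments in (8) now gives

$$\lambda\Sigma_{d_j,d_j}=\Big(1-\frac{2\eta}n\Big)\Sigma_{d_j,d_j}+O(\eta^{3/2}).$$

For $\eta\le1/n$, it follows that $\|\Sigma_{d_j,d_j}\|_F=O(\sqrt\eta)$ for every $j$. This contradicts (14) when $\eta$ is small. ∎

We can now prove (9). The map $\mathcal L$ preserves the positive semidefinite cone, so its spectral radius is an eigenvalue with a positive semidefinite eigenvector. By Lemma 6, this radius is less than $\lambda:=1-\delta$.

Let $\Sigma_0=(\xi^0-\xi^*)(\xi^0-\xi^*)^T$. The series $\Sigma=\sum_{k\ge0}\lambda^{-k}\mathcal L^k(\Sigma_0)$ converges and satisfies $\mathcal L(\Sigma)-\lambda\Sigma=-\lambda\Sigma_0$. A second application of Lemma 6 gives $\|\Sigma\|_F\le\|\Sigma_0\|_F/\delta$. Hence

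$$\mathbb E\|\xi^k-\xi^*\|^2=\operatorname{tr}\mathcal L^k(\Sigma_0)\le\lambda^k\operatorname{tr}\Sigma\le\lambda^k\sqrt{n_\xi p}\,\|\Sigma\|_F,$$

which proves (9). ∎

### 5.3 Divergence When the Machine Halts (Theorem 2, Statement 2)

Take symmetric orthogonal $T_i$ with $q(T)=I$, and let

$$f_i(x)=\tfrac12(x-x^*)^T(cI+T_i)(x-x^*),\qquad x^*\ne0.$$

Start at $\xi^0=0$, and let $\mathcal F_k$ be generated by $i_0,\dots,i_{k-1}$. In this subsection, all $O(\cdot)$ bounds hold on every sample path. Put

$$b_k=\max_j\|d_j^k\|,\qquad N_k=\|s^k\|+b_k.$$

Then $N_0>0$, $\|u^k\|\le2b_k$ and $|b_{k+1}-b_k|\le2\eta N_k$. We show that the error grows while $s$ dominates the table, and that this happens often enough.

**Step 1: consecutive errors are comparable.** For small $\varepsilon$ and $\eta$,

$$N_k/4\le N_{k+1}\le4N_k.\tag{16}$$

Indeed, if (16) holds at earlier times, then $\|s^{k+1-D}\|\le4^DN_k$. For small $\varepsilon$, the momentum term in (7) thus has norm at most $N_k/8$. Since $T_{i_k}$ is orthogonal,

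$$N_{k+1}\le(3+\tfrac18+2\eta)N_k,\qquad N_k\le3N_{k+1}+(\tfrac18+6\eta)N_k.$$

This proves (16) for $\eta\le1/48$. The same proof applies if the table is held fixed from some time on.

**Step 2: a logarithmic drift estimate.** Let $k\ge2D$ and $z=s^{k+1-D}$. Suppose that, for some $b\ge0$, we have $\|s^j\|=O(\|z\|+b)$ for $k-2D<j\le k$ and $\|u^j\|=O(b)$ for $k-D<j\le k$. Then (7) gives

$$T_{i_k}s^k=T_{i_k}\cdots T_{i_{k+1-D}}z+O(\varepsilon\|z\|+b),$$

and therefore

$$\|s^{k+1}\|^2-\|s^k\|^2=2\varepsilon\chi_k\|z\|^2+O\big(\varepsilon^2\|z\|^2+b\|z\|+b^2\big).\tag{17}$$

Here $\chi_k=\beta_k\,z^TT_{i_k}\cdots T_{i_{k+1-D}}z/\|z\|^2$, with $\chi_k=1$ if $z=0$. We have $|\chi_k|\le K$, and (5) gives $\mathbb E[\chi_k\mid\mathcal F_{k+1-D}]=1$.

By (16), the hypotheses of (17) hold with $b=b_{k+1-D}+\eta\|z\|$. Assume $R\ge1/\varepsilon$ and $\eta\le R^{-3}$, and define

$$V_k=\|s^k\|^2+R^2b_k^2,\qquad w_k=\|s^k\|^2/V_k.$$

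Write $V=V_{k+1-D}$ and $w=w_{k+1-D}$. Then $b\le2\sqrt V/R$. For $k+1-D\le j\le k$, we have $R^2|b_{j+1}^2-b_j^2|=O(V/R)$ and $V_{j+1}-V_j=O(\varepsilon V)$. Thus (17) yields

$$\log\frac{V_{k+1}}{V_k}=2\varepsilon\chi_kw+O(\varepsilon^2w+1/R),$$

with constants independent of $\varepsilon$ and $R$. For small $\varepsilon$, it follows that

$$\mathbb E\Big[\log\frac{V_{k+1}}{V_k}\,\Big|\,\mathcal F_{k+1-D}\Big]\ge\varepsilon w_{k+1-D}-\frac KR.\tag{18}$$

**Step 3: the vector $s$ regains dominance.** We claim that there is an effective $\pi_0>0$, independent of $R$, such that for large $W$ and small $\eta$,

$$\mathbb P\big(w_{t+W}\ge\tfrac12\mid\mathcal F_t\big)\ge\pi_0\qquad\text{for all }t\ge2D.\tag{19}$$

Condition on $\mathcal F_t$ and rescale so that $N_t=1$. Consider first the *frozen run* $\hat s$, which follows (7) with the table held at its value at time $t$. Apart from momentum, index $i$ acts on $\hat s$ by the affine isometry

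$$\phi_i(z)=T_iz+u_i,\qquad u_i=T_i\bar d^t/c+d_i^t.$$

Each $\phi_i\circ\phi_i$ is a translation, so these squares commute.

Let $\alpha=(1-1/c)/4$. In at most one step, the frozen run can reach a value $z$ with $\|z\|\ge\alpha$. To see this, suppose $\|s^t\|<\alpha$. Then $b_t\ge3/4$, and an index attaining $b_t$ has $\|u_i\|\ge3\alpha$. Sampling it gives $\|\hat s^{t+1}\|\ge2\alpha-O(\varepsilon)\ge\alpha$.

Choose distinct indices $i,j,l$, with $i$ different from the most recent index. Starting from $z$, compare the two index words

$$i^{D-2}\;iijj\;(lljj)^D\qquad\text{and}\qquad i^{D-2}\;jjii\;(lljj)^D.$$

Both end at the same time $t_1\le t+5D+3$. Let $\tilde s$ be the difference of the two frozen runs. They agree during the first $D-2$ letters, and the next four letters define the same affine map in both words. From then on, $\tilde s$ is a signed sum of orthogonal images of the momentum terms added after the common prefix.

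By (10), a weight $\beta_k$ depends on $M$ only if its window is constant or consists of two runs of length $D/2$. After the common prefix, the only such window is $i^D$ in the first word. Its extra momentum term is $\varepsilon Mn^{D-1}z$. By (16), all values of $\hat s$ involved have norm at most $4^{6D}$. Throughout the last $4D$ steps before $t_1$, and at $t_1$, we therefore have

$$\big|\,\|\tilde s^k\|-\varepsilon Mn^{D-1}\|z\|\,\big|\le K^\circ\varepsilon,$$

where $K^\circ\ge1$ depends only on $q^\circ$ and $n$. **We fix $M$ so that $Mn^{D-1}\alpha\ge5K^\circ$.** These norms are then at least $\varepsilon$ and lie within a factor $3/2$ of one another.

Continue both runs with the same fresh random indices. Their difference obeys (7) with $u^k=0$. By induction, for small $\varepsilon$, each step changes its norm by a factor $1+O(\varepsilon)$, and norms at most $2D$ steps apart stay within a factor two. We may therefore apply (17) with $b=0$ to obtain

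$$\mathbb E\log\frac{\|\tilde s^{k+1}\|^2}{\|\tilde s^k\|^2}\ge\varepsilon\qquad\text{for }k\ge t_1+D.$$

For large $W$, the variable $\log(\|\tilde s^{t+W}\|^2/\|\tilde s^{t_1}\|^2)$ has mean at least $\varepsilon W/2$ and is at most $K\varepsilon W$. It is thus at least $\varepsilon W/4$ with probability at least $1/(4K)$.

Choose $W$ so that also $\varepsilon e^{\varepsilon W/8}\ge8R$. For each continuation in this event, at least one of the two runs ends with norm at least $4R$. Each of the two initial index sequences has probability at least $n^{-5D-3}$. Hence

$$\mathbb P\big(\|\hat s^{t+W}\|\ge4R\mid\mathcal F_t\big)\ge\pi_0:=\frac{n^{-5D-3}}{4K}.$$

By (7), (8) and (16), the true and frozen runs differ by at most $\eta K^W$ during these $W$ steps. Take $\eta$ small enough that this is at most one. On the event above, $\|s^{t+W}\|\ge2R$ and $b_{t+W}\le2$, which proves (19).

**Step 4: almost sure growth.** Choose $R$ so that the term $K/R$ in (18) is at most $\varepsilon\pi_0/4$. Combining (18) and (19) gives, for all large $k$,

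$$\mathbb E\Big[\log\frac{V_{k+1}}{V_k}\,\Big|\,\mathcal F_{k+1-D-W}\Big]\ge\frac{\varepsilon\pi_0}4.$$

The increments are bounded. Applying Azuma's inequality and the Borel–Cantelli lemma along each residue class modulo $D+W$, we get

$$\liminf_{k\to\infty}\frac1k\log V_k\ge\frac{\varepsilon\pi_0}4\quad\text{almost surely}.$$

Finally, $V_k\le R^2\|\xi^k-\xi^*\|^2$. Requiring $\delta=\eta^2<\varepsilon\pi_0/4$ completes the proof of Theorem 2. ∎

**Remark 7.** The divergence is visible in the query points. By (8), each updated $d_j$ is a convex combination of its old value and $-T_j(v^k-x^*)$. Also $s^k=v^k-x^*-\bar d^k/c$. Bounded queries would therefore keep the whole state bounded, so $(v^k)$ is almost surely unbounded.

## 6. Conclusion and Future Work

The jump system model that contains SAG, SAGA, Finito and SDCA also contains symmetric methods whose convergence on least squares encodes the halting problem. Stronger certificates can enlarge the class of methods that a computer can analyze, but cannot exhaust it. Three questions remain.

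**Two components.** For $n=1$, the worst-case rate is computable by Proposition 3. For $n\ge3$, it is not. Our encoding needs three involutions, so the case $n=2$ requires another idea.

**A fixed tolerance.** The gap $\delta$ in Theorem 2 depends on the machine. We have not shown that approximation is impossible for a single tolerance fixed in advance.

**Tractable subclasses.** Our methods use the pattern of coincidences among recent indices, while SAGA keeps only a table and a shared vector. It would be useful to know whether the worst-case rate is computable for symmetric methods that store only a fixed number of vectors per component and a fixed number of shared vectors.
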